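# Sparse scores can be learned even when their support moves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparsity of the score has been proposed as a way of making diffusion models efficient. The nonzero entries of a sparse score may change from point to point, so the density can still depend on all $d$ coordinates. We determine the statistical price of this freedom. For $\beta$-smooth densities on the cube that are bounded above and below and have everywhere $s$-sparse scores, the minimax risk in Kullback–Leibler divergence and in the score-matching loss has the exact order
$$\min\Big\{1,\ n^{-\frac{2\beta}{2\beta+s}}+\Big(\frac{\log d}{n}\Big)^{\frac{2\beta}{2\beta+s-1}}\Big\}.$$
A convex $\ell_1$-regularized estimator attains it. The key is a rigidity theorem: a $C^1$ function has an everywhere $s$-sparse gradient if and only if every function of it is a sum of $s$-variate functions. Rigidity also shows that noise turns sparsity into a dimension-free $\ell_1$-bound.

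## 1 Introduction

Diffusion models produce new samples by learning to undo the corruption of training data [18]. They consist of two processes:

1. A forward process, which adds Gaussian noise to a draw from the data density $q$ and has density $q_t$ at time $t$.
2. A reverse process, which follows the scores $\nabla\log q_t$ from noise back to data.

The scores have to be estimated from $n$ observations. If $q$ is only known to be $\beta$-smooth, the best squared error is of order $n^{-2\beta/(2\beta+d)}$ [7, 16], which says little when $d$ is large.

Taheri and Lederer [19] propose to exploit sparsity of the score. They motivate this by images with uniform background pixels, at which the data score vanishes. Their notion differs from the usual sparsity of nonparametric statistics in one respect: it counts the nonzero entries of the score without requiring them to be the same entries at every point. This is natural, since the background of one image is the foreground of another.

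Their error bound contains an approximation term and a comparison of log-densities, neither of which is evaluated. It therefore does not tell us what sparsity alone achieves. We ask: *what does a density with a sparse score look like, and how many samples does a moving support cost?*

**Contribution.** We answer this question for densities on $[0,1]^d$ whose score is continuous and $s$-sparse at every point.

- We find the minimax rate for all $n$ and $d$, without logarithmic gaps, and attain it by a convex program of polynomial size for fixed $s$ (Theorem 3.1 and Corollary 3.2).
- We characterize the $C^1$ functions with everywhere sparse gradients (Theorem 3.3).
- We show that noised scores are far from sparse in high dimensions, but differ from a known vector field by a term with dimension-free $\ell_1$-norm (Theorem 3.4).
- We show that the curse of dimensionality returns if sparsity holds only on average, or if the score may jump (Proposition 6.1).

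**Paper outline.** Section 2 fixes the setting, and Section 3 states the estimator and the main results. Section 4 collects technical results, and Section 5 discusses related work. Section 6 gives examples, and Section 7 concludes. All proofs are in the Appendix.

## 2 Preliminaries of interaction order and score matching

**Notations.** For vectors, $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_1$ is the $\ell_1$-norm, and $\|\cdot\|_0$ counts nonzero entries. For functions, $\|\cdot\|_p$ and $\langle\cdot,\cdot\rangle$ refer to the uniform distribution on the domain. We write $[k]=\{1,\dots,k\}$ and $x_+=\max\{x,0\}$. Positive constants $c,C$ may change from line to line. They depend only on the parameters $(s,\beta,B)$ of Section 3, and never on $n$ or $d$.

### 2.1 Interaction order

A function on a product set has *order at most $s$* if it is a sum of functions of at most $s$ coordinates each. The mixed difference of $f$ over a box $A=\prod_{i\le k}[a_i,a_i']$ is
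$$\Delta_Af=\sum_{v\text{ vertex of }A}(-1)^{\#\{i:\,v_i=a_i\}}f(v).$$
We call a vertex even or odd according to its sign in this sum.

Given a product probability measure, let $E_i$ average over coordinate $i$. The ANOVA decomposition $f=\sum_Sf_S$ has the orthogonal components
$$f_S=\prod_{i\in S}(\mathrm{Id}-E_i)\prod_{i\notin S}E_i\,f .$$
Each $f_S$ is an average of mixed differences in the coordinates $S$. Taking the measure to be a point mass shows that $f$ has order at most $s$ if and only if all its mixed differences in $s+1$ coordinates vanish. For a bounded measurable $f$ of order at most $s$, on the cube or on a finite grid, it follows that
$$\sum_i\|f-E_if\|_2^2=\sum_S|S|\,\|f_S\|_2^2\le s\|f\|_2^2. \tag{1}$$

### 2.2 Diffusion process and score matching

Let $X^1,\dots,X^n$ be independent draws from a density $q$ on $[0,1]^d$. Put $\alpha_t=e^{-t}$ and $\sigma_t^2=1-\alpha_t^2$. Then $q_t$ is the density of $X_t=\alpha_tX+\sigma_tZ$, where $X\sim q$ and $Z\sim\mathcal N(0,I_d)$ are independent. The score-matching loss of a vector field $b$ is
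$$\mathcal L_q(b)=\int_0^\infty \mathbb E\|b(X_t,t)-\nabla\log q_t(X_t)\|^2\,dt .$$
This is the estimation term in Kullback–Leibler bounds for the reverse process [17]. We use the relative de Bruijn identity (see [20], combined with Tweedie's formula): for densities $q,q'$ on the cube that are bounded above and away from zero,
$$\mathrm{KL}(q\,\|\,q')=\mathcal L_q\big((\nabla\log q'_t)_{t>0}\big). \tag{2}$$

Let $U$ be uniform on the cube, and let $u_t$ be the density of $U_t=\alpha_tU+\sigma_tZ$. Define $P_tg(y)=\mathbb E[g(U)\mid U_t=y]$. Given $U_t=y$, the coordinates of $U$ are independent, with laws $\mathcal N(y_i/\alpha_t,\sigma_t^2/\alpha_t^2)$ conditioned on $[0,1]$. Bayes' rule and differentiation give
$$q_t=u_t\,P_tq,\qquad \partial_iP_tg(y)=\frac{\alpha_t}{\sigma_t^2}\operatorname{Cov}\big(g(U),U_i\mid U_t=y\big). \tag{3}$$
For bounded $g$ with mean zero, apply (2) to $1+\epsilon g$ and $1$, divide by $\epsilon^2$, and let $\epsilon\to0$. This gives
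$$\int_0^\infty\mathbb E\|\nabla P_tg(U_t)\|^2\,dt=\tfrac12\|g\|_2^2. \tag{4}$$

## 3 Regularizing score estimation under moving sparsity

### 3.1 Score estimation under $\ell_1$-regularization

Fix an integer $s\ge2$ and numbers $\beta\ge1$ and $B\ge2$. Let $d>s$ and $R=\lceil\beta\rceil$, and define the resolution
$$h=\min\Big\{1,\ n^{-\frac1{2\beta+s}}+\Big(\frac{\log d}{n}\Big)^{\frac1{2\beta+s-1}}\Big\}.$$
If $h=1$, set $\tilde q=1$. Otherwise, let $m=2^J$ be the power of two in $[1/h,2/h)$ and construct $\tilde q$ as follows.

Let $V_j$ be the space of functions on $[0,1]$ that are polynomials of degree less than $R$ on each dyadic cell of length $2^{-j}$. We use the orthonormal multiwavelet basis $\psi_0=1,\psi_1,\dots,\psi_{Rm-1}$ of $V_J$ [1]. It consists of a basis of $V_0$ and, for each cell of level $l<J$, of $R$ functions in $V_{l+1}\cap V_l^\perp$ supported on that cell. Put
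$$\Lambda=\big\{\lambda\in\{0,\dots,Rm-1\}^d:1\le\|\lambda\|_0\le s\big\},$$
$$\psi_\lambda(x)=\prod_i\psi_{\lambda_i}(x_i),\qquad \hat\theta_\lambda=\frac1n\sum_{k=1}^n\psi_\lambda(X^k).$$

A *line* is obtained from some $\lambda\in\Lambda$ by letting one of its nonzero entries run through all nonzero values. Let $\mathcal F$ be the set of lines. Each index lies on at least one and at most $s$ lines. Hence $|\Lambda|\le(dRm)^s$ and $|\mathcal F|\le s(dRm)^s$.

We give each line a scale and penalize the $\ell_1$-norm of the scales:
$$\hat\kappa\in\operatorname*{arg\,min}_{\kappa\in[0,\infty)^{\mathcal F}}\ \sum_{\lambda\in\Lambda}\hat\theta_\lambda^2\Big(1-\sum_{F\ni\lambda}\kappa_F\Big)_+^2+r\|\kappa\|_1 . \tag{5}$$
This program is convex. With $w_\lambda=\min\{1,\sum_{F\ni\lambda}\hat\kappa_F\}$, set
$$\tilde\theta_\lambda=w_\lambda\hat\theta_\lambda,\qquad \tilde q=1+\sum_{\lambda\in\Lambda}\tilde\theta_\lambda\psi_\lambda .$$

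The estimators of the density and of the noised scores are
$$\hat q=\frac{\max\{\tilde q,1/B\}}{\int\max\{\tilde q,1/B\}},\qquad \hat b(y,t)=\nabla\log u_t(y)+\frac{\nabla P_t\tilde q(y)}{\max\{P_t\tilde q(y),1/B\}}. \tag{6}$$
Each $P_t\psi_\lambda$ factors over coordinates, so evaluating $\hat b$ requires only one-dimensional Gaussian integrals.

**Assumption 3.1 (Sparsity).** The density $q$ is positive, belongs to $C^1([0,1]^d)$, and satisfies $\|\nabla\log q(x)\|_0\le s$ for every $x$.

**Assumption 3.2 (Regularity).** We have $1/B\le q\le B$ and $|\partial_iq|\le B$ for all $i$. Along each axis-parallel segment, the derivative of $q$ of order $R-1$ exists and is Hölder continuous with exponent $\beta-R+1$ and constant $B$.

Let $\mathcal Q$ be the class of densities that satisfy both assumptions. Nothing is assumed about the number or shape of the regions on which a given set of coordinates is active.

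**Theorem 3.1 (Minimax rates under moving sparsity).** There is a constant $C_0=C_0(s,\beta,B)$ such that, with $r=C_0(m+\log d)/n$, for all $n\ge1$ and $d>s$,
$$\sup_{q\in\mathcal Q}\mathbb E\,\mathrm{KL}(q\|\hat q)\le Ch^{2\beta},\qquad \sup_{q\in\mathcal Q}\mathbb E\,\mathcal L_q(\hat b)\le Ch^{2\beta}.$$
Conversely, for any density estimator and any score estimator, the respective supremum is at least $ch^{2\beta}$.

The same constructions settle the estimation of the sparse score itself.

**Corollary 3.2 (Data score).** For $\beta>1$, with the infimum over all estimators,
$$ch^{2\beta-2}\le\inf_{\hat b_0}\sup_{q\in\mathcal Q}\mathbb E\int\|\hat b_0-\nabla\log q\|^2\,q\le Ch^{2\beta-2}.$$

The first term of $h$ is the usual resolution for $s$ known variables. The second term is due to the moving support. At resolution $1/m$, a density can use $s-1$ coordinates as an address and choose its last active coordinate afresh at each of the $m^{s-1}$ addresses. These choices carry about $m^{s-1}\log d$ nats. The upper bound says that no arrangement of the supports is harder to learn than this one.

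**Remark (Sample complexity).** For small $\tau$, the number of samples necessary and sufficient for risk $\tau$ in Theorem 3.1 is of order
$$\tau^{-1-\frac{s}{2\beta}}+\tau^{-1-\frac{s-1}{2\beta}}\log d .$$
An unknown moving support thus has the same rate as a known fixed one exactly when $\log d=O(n^{1/(2\beta+s)})$.

### 3.2 The structure of sparse scores

The results of this subsection hold for every $s\ge1$ and do not use Assumption 3.2.

**Theorem 3.3 (Rigidity).** For $f\in C^1([0,1]^d)$, the following are equivalent:

1. $\|\nabla f(x)\|_0\le s$ for every $x$.
2. $\varphi\circ f$ has order at most $s$ for every function $\varphi:\mathbb R\to\mathbb R$.

Under Assumption 3.1, therefore, $q$, $\log q$, and the indicators of all level and superlevel sets of $q$ have order at most $s$. The statement about indicators is what makes our constants independent of $d$.

**Theorem 3.4 (Sparsity under noise).** Under Assumption 3.1, for every $t>0$,
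$$\mathbb E\big\|\nabla\log q_t(X_t)-\nabla\log u_t(X_t)\big\|_1\le\frac{4s}{\sigma_t}. \tag{7}$$
In contrast, every measurable vector field $b$ with $\mathbb E\|b(X_t)\|_0\le k$ satisfies
$$\mathbb E\|b(X_t)-\nabla\log q_t(X_t)\|^2\ge d-\frac{\sqrt{3kd}}{\sigma_t^2}. \tag{8}$$

The formal assumption of [19] concerns sparse approximation of the noised scores. By (8), at a fixed noise level such an approximation has squared error of order $d$ whenever $k=o(d)$. Inequality (7) shows that an $\ell_1$-bound does hold in expectation once the known field $\nabla\log u_t$ is subtracted. It involves neither $d$ nor the size of $q$ or of its derivatives.

## 4 Technical results

Call $f$ *balanced* on a box $A$ if there is a bijection $\pi$ from the even to the odd vertices with $f(v)=f(\pi v)$. Equivalently, $\Delta_A(\varphi\circ f)=0$ for every $\varphi$.

**Lemma 4.1 (Balanced boxes).** Let $A\subset\mathbb R^k$ be a closed nondegenerate box and $f\in C^1(A)$. If the product $(\partial_1f)\cdots(\partial_kf)$ vanishes on $A$, then $f$ is balanced on $A$.

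This multivariate relative of Rolle's theorem is the core of Theorem 3.3. The next two lemmas turn rigidity into sparse approximation.

**Lemma 4.2 (Few coordinates on a grid).** Let $f$ satisfy the conditions of Theorem 3.3, and let $G=\prod_iG_i\subset[0,1]^d$ with $1\le|G_i|\le k$. Then $f|_G$ depends on at most $sk^{s+1}$ coordinates.

**Lemma 4.3 (Few lines).** For each $q\in\mathcal Q$, there are a set $\mathcal G\subset\mathcal F$ with $|\mathcal G|\le Cm^{s-1}$ and a function $g$ in the span of $1$ and $\{\psi_\lambda:\lambda\in\bigcup\mathcal G\}$ such that $\|q-g\|_2\le Cm^{-\beta}$.

The last lemma shows that (5) competes with every union of lines. Write $\theta_\lambda=\langle q,\psi_\lambda\rangle$ and $\xi=\hat\theta-\theta$, and let $\nu=\max_{F\in\mathcal F}\|\xi_F\|^2$.

**Lemma 4.4 (Oracle inequality).** If $r\ge3\nu$, then for every $\mathcal G\subset\mathcal F$ with union $\Gamma$,
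$$\|\tilde\theta-\theta\|^2\le4\|\theta_{\Lambda\setminus\Gamma}\|^2+3r|\mathcal G| .$$

## 5 Related work

The closest results for diffusion models are those of Kwon, Kim, Ohn and Chae [12] and of Fan, Gu and Li [9]. They assume that $\log q$ has order at most $s$ and obtain the total variation rate $n^{-\beta/(2\beta+s)}$, up to logarithms, with neural networks. Their constants depend on $d$. Theorem 3.3 derives their structural assumption from sparsity of the score. Theorem 3.1 then determines, for this class, the dependence on $d$ and loses no logarithms.

A fixed unknown support is well understood. In regression, Yang and Tokdar [21] obtain the rate $n^{-2\beta/(2\beta+s)}+s\log(d/s)/n$, whose selection term is parametric. See [13] for density estimation. Miller and Hall [14] allow variables to be locally redundant, with $d$ fixed. Ausset, Clémençon and Portier [2] estimate a regression gradient that is sparse at one point. They obtain the rate $n^{-1/(4+d)}$ and raise the prospect of rates governed by an intrinsic dimension. Corollary 3.2 gives such a rate, in the density model and integrated loss, when sparsity holds at all points.

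The two-variable equation $f_xf_y=0$ was studied by Bruckner, Petruska, Preiss and Thomson [6]. We know of no earlier version of Theorem 3.3 for general $s$. It can be read as a continuous counterpart of Huang's theorem that a Boolean function of sensitivity $s$ has degree at most $s^2$ [10].

Several of our tools are borrowed. The counting argument in Lemma 4.2 is that of Nisan and Szegedy [15]. The branching step in Lemma 4.3 follows the proof of the sunflower lemma [8]. Program (5) is a variant of the nonnegative garrote [5, 22] with overlapping groups, as in [11]. Penalizing the scale of a score model was proposed in [19].

## 6 Illustrative examples

### 6.1 Toy example

For $s=1$, the support cannot move. Theorem 3.3 gives $q=\sum_if_i(x_i)$, and the second mixed differences of $q^2$ vanish only if at most one $f_i$ is nonconstant.

For $s=2$, let $\eta_2,\dots,\eta_d$ be small smooth bumps with disjoint supports, and let $\eta\neq0$ be smooth with mean zero. Then
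$$q(x)=1+\sum_{k=2}^d\eta_k(x_1)\eta(x_k)$$
has a $2$-sparse score and depends on all $d$ coordinates.

A common address coordinate such as $x_1$ need not exist. If $\eta$ and $\zeta$ are smooth with disjoint supports, then $\eta(x_1)\zeta(x_2)+\eta(x_2)\zeta(x_3)+\eta(x_3)\zeta(x_1)$ also has a $2$-sparse gradient.

### 6.2 Weaker notions of sparsity

**Proposition 6.1 (Return of the curse).** Fix $d\ge2$. Both minimax risks of Theorem 3.1 are at least $c_d\,n^{-2\beta/(2\beta+d)}$, with $c_d>0$ independent of $n$, in each of the following cases:

1. Pointwise sparsity is replaced by $\mathbb E_{X\sim q}\|\nabla\log q(X)\|_0\le1$.
2. $\beta=1$, the requirement $q\in C^1$ is dropped, and $\|\nabla\log q\|_0\le1$ almost everywhere.

For $\beta=1$, mere continuity of a sparse score thus changes the dimension in the exponent from $d$ to $s$. No modulus of continuity is needed.

## 7 Conclusion

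A continuous sparse score forces every function of the density to have low interaction order. This makes a moving support learnable, and $\ell_1$-regularization of scales learns it at the optimal rate.

Our results concern estimation and do not address time discretization. The constants grow rapidly with $s$, and the estimator uses $(s,\beta,B)$. Adaptation, the optimal dependence on $s$, and a version of Theorem 3.3 for approximately sparse gradients remain open.

## Appendix A: Auxiliary results and proofs

### A.1 Auxiliary results

When $h<1$, the choice of $m$ ensures
$$m^{2\beta+s-1}(m+\log d)\le Cn. \tag{9}$$

**Lemma A.1 (Empirical processes).** Let $q\in\mathcal Q$ and $h<1$. Then $\nu\le C(m+\log d)/n$ with probability at least $1-s(dRm)^se^{-2s(m+\log d)}$.

**Lemma A.2 (Testing).** Let $N\ge16$ and $D\ge2$, and let $A_1,\dots,A_N$ be disjoint subsets of the cube. For $k\in[N]$ and $v\in[D]$, let $\phi_{k,v}$ vanish outside $A_k$ and satisfy
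$$\int\phi_{k,v}=0,\qquad|\phi_{k,v}|\le\tfrac12,\qquad\|\phi_{k,v}\|_2=\delta,\qquad\langle\phi_{k,v},\phi_{k,v'}\rangle\le0\quad(v\ne v').$$
Put $q_\omega=1+\sum_k\phi_{k,\omega_k}$, and suppose that $n\delta^2\le(\log D)/16$. Then there is $\Omega\subset[D]^N$ such that:

1. $\|q_\omega-q_{\omega'}\|_2^2\ge N\delta^2/4$ for distinct $\omega,\omega'\in\Omega$.
2. Every estimator of $\omega$ errs with probability at least $1/2$ under some $\omega\in\Omega$.
3. The minimax risks over $\{q_\omega:\omega\in\Omega\}$ for $\mathrm{KL}$ and for $\mathcal L$ are at least $N\delta^2/576$.

### A.2 Proof of Theorem 3.1

*Step 1: Squared error.* We claim that
$$\mathbb E\|\tilde q-q\|_2^2\le Ch^{2\beta}. \tag{10}$$
This is immediate if $h=1$. Otherwise, choose $C_0$ so that $r\ge3\nu$ on the event of Lemma A.1, and take $\mathcal G$ and $g$ from Lemma 4.3. Both $\|\theta_{\Lambda\setminus\Gamma}\|$ and the distance from $q$ to the span of $1$ and all $\psi_\lambda$ are at most $\|q-g\|_2$. On this event, Lemma 4.4 and (9) give
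$$\|\tilde q-q\|_2^2\le Cm^{-2\beta}+Cm^{s-1}\frac{m+\log d}{n}\le Cm^{-2\beta}.$$
In all cases $|\hat\theta_\lambda|\le\|\psi_\lambda\|_\infty\le Cm^{s/2}$, so $\|\tilde q-q\|_2^2\le Cd^sm^{2s}$. The complementary event therefore contributes at most $Cm^{3s}e^{-2sm}\le Cm^{-2\beta}$ to the expectation. Since $1/m\le h$, this proves (10).

*Step 2: Kullback–Leibler error.* Let $\bar q=\max\{\tilde q,1/B\}$, so that $|\bar q-q|\le|\tilde q-q|$. Using $\log x\le x-1$ twice,
$$\mathrm{KL}(q\|\hat q)=\int q\log\frac q{\bar q}+\log\int\bar q\le\int\frac{(q-\bar q)^2}{\bar q}\le B\|\tilde q-q\|_2^2 .$$

*Step 3: Score-matching error.* We first bound $\nabla P_tq$. The Brascamp–Lieb inequality [4] gives $\operatorname{Var}f\le\rho^2\sup\|\nabla f\|^2$ under any law $\mathcal N(z,\rho^2I_d)$ conditioned on a convex body. Since $\|\nabla q\|\le\sqrt sB$, formula (3) and Cauchy–Schwarz yield $\|\nabla P_tq\|\le\sqrt sB/\alpha_t$.

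The conditional variance of $q(U)$ is also at most $B^2$, and that of $e^\top U$ is at most $1$ for a unit vector $e$. Hence $\|\nabla P_tq\|\le B\alpha_t/\sigma_t^2$ as well. Using the first bound for $t\le1$ and the second for $t>1$,
$$\int_0^\infty\sup_y\|\nabla P_tq(y)\|^2\,dt\le C. \tag{11}$$

Put $f=\tilde q-q$, which is bounded and has mean zero. Because $P_tq\ge1/B$, formulas (3) and (6) give
$$\|\hat b-\nabla\log q_t\|\le B\|\nabla P_tf\|+B^2\|\nabla P_tq\|\,|P_tf| .$$
Square and integrate, using $q_t\le Bu_t$, (4), (11), and $\mathbb E(P_tf(U_t))^2\le\|f\|_2^2$. We obtain $\mathcal L_q(\hat b)\le C\|f\|_2^2$. Together with (10), this proves the upper bounds.

*Step 4: Lower bounds.* Fix a nonzero smooth $\eta$ with compact support in $(0,1)$, mean zero, and $|\eta|\le1$. Let $c_0>0$ be small. We apply Lemma A.2 twice.

First, let $m_1=\max\{16,\lceil n^{1/(2\beta+s)}\rceil\}$. For $k\in\{0,\dots,m_1-1\}^s$, set
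$$\phi_{k,\pm}(x)=\pm c_0m_1^{-\beta}\prod_{i\le s}\eta(m_1x_i-k_i).$$
Here $N=m_1^s$, $D=2$, and $\delta^2=c_0^2\|\eta\|_2^{2s}m_1^{-2\beta-s}$, so $n\delta^2\le c_0^2$.

Second, let $m_2=\max\{16,\lceil(n/\log d)^{1/(2\beta+s-1)}\rceil\}$. For $k\in\{0,\dots,m_2-1\}^{s-1}$ and $v\in\{s,\dots,d\}$, set
$$\phi_{k,v}(x)=c_0m_2^{-\beta}\,\eta(x_v)\prod_{i<s}\eta(m_2x_i-k_i).$$
These functions are orthogonal for different $v$. Here $N=m_2^{s-1}$, $D=d-s+1$, and $\delta^2=c_0^2\|\eta\|_2^{2s}m_2^{-2\beta-s+1}$. Since $d\le sD$ and $D\geq2$, we have $n\delta^2\le c_0^2\log d\le Cc_0^2\log D$.

In construction $j\in\{1,2\}$, each $q_\omega$ is smooth and depends on at most $s$ coordinates near any given point. Its derivatives of order $l\le R$ along an axis, after subtracting $1$, are bounded by $Cc_0m_j^{l-\beta}$. Thus, for $c_0$ small depending only on $(s,\beta,B)$, all $q_\omega$ lie in $\mathcal Q$ and Lemma A.2 applies. The risks are at least $N\delta^2/576\ge cm_j^{-2\beta}$. Finally, $\max_j1/m_j\ge ch$. ∎

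### A.3 Proof of Corollary 3.2

Now $R\ge2$. Choose $\gamma_0,\dots,\gamma_{R-1}$ with $\sum_k\gamma_kp(k)=p'(0)$ for all polynomials $p$ of degree less than $R$. Let $\epsilon_i=h/(2R)$ if $x_i\le1/2$, and $\epsilon_i=-h/(2R)$ otherwise. Define $\nabla^h=(\partial_1^h,\dots,\partial_d^h)$ by
$$\partial_i^hf(x)=\epsilon_i^{-1}\sum_k\gamma_kf(x+k\epsilon_ie_i).$$
The operator $\partial_i^h$ has norm at most $C/h$ on $L^2$ and annihilates functions that do not depend on $x_i$. By Theorem 3.3, $\tilde q-q$ has order at most $s$, so (1) gives
$$\int\|\nabla^h(\tilde q-q)\|^2\le Ch^{-2}\|\tilde q-q\|_2^2 .$$

Taylor's theorem gives $|\partial_i^hq-\partial_iq|\le Ch^{\beta-1}$. At each point, at most $s+sR^{s+1}$ of these differences are nonzero, by sparsity and Lemma 4.2. Hence $\|\nabla^hq-\nabla q\|\le Ch^{\beta-1}$. The estimator $\hat b_0=\nabla^h\tilde q/\bar q$ satisfies
$$\|\hat b_0-\nabla\log q\|\le B\|\nabla^h\tilde q-\nabla q\|+\sqrt sB^3|\tilde q-q|,$$
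and (10) yields the upper bound.

For the lower bound, use the two families of Step 4 above. The function $f=\log q_\omega-\log q_{\omega'}$ vanishes whenever $m_jx_1$ is an integer. Therefore
$$\|\partial_1f\|_2\ge m_j\|f\|_2\ge\tfrac23m_j\|q_\omega-q_{\omega'}\|_2\ge cm_j^{1-\beta}$$
for distinct $\omega,\omega'\in\Omega$. Apply part 2 of Lemma A.2 to the rule that selects the score nearest to $\hat b_0$ in $L^2$. Since $q_\omega\ge1/2$, the risk is at least $cm_j^{2-2\beta}$ for both $j$. ∎

### A.4 Proof of Theorem 3.3

Assume statement 1 and freeze all but $s+1$ coordinates. The product of the remaining partial derivatives vanishes. By Lemma 4.1, every mixed difference of $\varphi\circ f$ in these coordinates is zero. This gives statement 2.

Conversely, suppose that $s+1$ partial derivatives are nonzero at some point. On a small box $A$ in these coordinates, $f$ is strictly monotone in each of them, with fixed directions. Its maximum is therefore attained at exactly one vertex. If $\varphi$ is the indicator of that value, then $\Delta_A(\varphi\circ f)=\pm1$, so statement 2 fails. ∎

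### A.5 Proof of Theorem 3.4

For an indicator function $\chi$,
$$\|\chi-E_i\chi\|_1=2\int E_i\chi\,(1-E_i\chi)=2\|\chi-E_i\chi\|_2^2 .$$
Write $q=\int_0^\infty\chi_v\,dv$ with $\chi_v=\mathbf 1\{q>v\}$. Each $\chi_v$ has order at most $s$ by Theorem 3.3, so (1) gives
$$\sum_i\|q-E_iq\|_1\le2s\int_0^\infty\|\chi_v\|_2^2\,dv=2s. \tag{12}$$

Let $\rho=\sigma_t/\alpha_t$, and let $W$ have the law $\mathcal N(z,\rho^2)$ conditioned on $[0,1]$, with density $p$. For $x\in[0,1]$, integration by parts gives
$$\mathbb E(W-x)(W-z)=\rho^2\big(1-(1-x)p(1)-xp(0)\big)\le\rho^2 .$$
Thus $\mathbb E(W-x)^2\le\rho^2+(z-x)\mathbb E(W-x)$, which implies $(\mathbb EW-x)^2\le2\rho^2+(z-x)^2$. Take $x=U_i$ and $z=U_i+\rho Z_i$. For $M_i=\mathbb E[U_i\mid U_t]$, we obtain
$$\mathbb E\big[\,|U_i-M_i|\ \big|\ U\big]\le\sqrt3\rho .$$

The coordinates of $U$ are independent given $U_t$, so we may replace $q$ by $q-E_iq$ in the covariance in (3). Consequently,
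$$\mathbb E|\partial_i\log P_tq(X_t)|=\mathbb E|\partial_iP_tq(U_t)|\le\frac{\alpha_t}{\sigma_t^2}\mathbb E\big[|(q-E_iq)(U)|\,|U_i-M_i|\big]\le\frac{\sqrt3}{\sigma_t}\|q-E_iq\|_1 .$$
Summing over $i$ and using (12) proves (7).

For (8), let $Y=\nabla\log q_t(X_t)=-\mathbb E[Z\mid X_t]/\sigma_t$. Jensen's inequality gives $\mathbb EY_i^4\le3/\sigma_t^4$. Moreover, $\mathbb E[Y_i(X_{t,i}-\alpha_t/2)]=-1$ and $\mathbb E(X_{t,i}-\alpha_t/2)^2\le1$, so $\mathbb EY_i^2\ge1$. With $p_i=\mathbb P(b_i(X_t)\ne0)$, two applications of Cauchy–Schwarz give
$$\mathbb E\|b(X_t)-Y\|^2\ge\sum_i\mathbb E\big[Y_i^2\mathbf 1\{b_i(X_t)=0\}\big]\ge d-\sum_i\frac{\sqrt{3p_i}}{\sigma_t^2}\ge d-\frac{\sqrt{3kd}}{\sigma_t^2}.\qquad∎$$

### A.6 Proof of Lemma 4.1

We use induction on $k$. For $k=1$, the function is constant.

Let $k\ge2$. It suffices to prove $\Delta_Af=0$ for every $f$ that satisfies the hypothesis. Indeed, $\varphi\circ f$ satisfies it too when $\varphi$ is a polynomial, and polynomials interpolate any function on the finitely many vertex values.

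Write $A=A'\times[a,a']$. Fix $z\in(a,a')$ and put $g=\partial_kf(\cdot,z)$, a continuous function on $A'$.

*Step 1: $g$ is balanced on every closed nondegenerate box $A''\subset A'$ on which it has no zero.* By compactness, $\partial_kf(\cdot,z')$ has no zero on $A''$ for $z'$ near $z$. The product of the other $k-1$ partial derivatives then vanishes there. By induction, $f(\cdot,z')$ is balanced on $A''$.

There are finitely many bijections between even and odd vertices. Hence one bijection $\pi$ works along a sequence $z_l\to z$ with $z_l\ne z$. For each even vertex $v$, the $C^1$ function
$$z'\mapsto f(v,z')-f(\pi v,z')$$
vanishes at every $z_l$. So it vanishes at $z$, together with its derivative. This says $g(v)=g(\pi v)$.

*Step 2: $\Delta_{A'}g=0$.* Let $\varphi_\epsilon(y)=\operatorname{sign}(y)(|y|-\epsilon)_+$. Divide $A'$ by a grid into closed boxes on which $g$ oscillates by at most $\epsilon$. If $g$ has a zero in such a box, then $\varphi_\epsilon\circ g$ vanishes on it. Otherwise, $g$ is balanced on it by Step 1. In both cases, the mixed difference of $\varphi_\epsilon\circ g$ over the box is zero.

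Mixed differences add over the grid, so $\Delta_{A'}(\varphi_\epsilon\circ g)=0$. Letting $\epsilon\to0$ proves Step 2.

Finally, $\Delta_Af=\int_a^{a'}\Delta_{A'}\partial_kf(\cdot,z)\,dz=0$. ∎

### A.7 Proof of Lemma 4.2

Let $W$ be uniform on $G$, and obtain $W^{(i)}$ by resampling coordinate $i$. For each value $v$ of $f|_G$, the indicator $\chi_v=\mathbf 1\{f=v\}$ has order at most $s$. By (1) on $G$,
$$\sum_i\mathbb P\big(f(W)\ne f(W^{(i)})\big)=\sum_v\sum_i\|\chi_v-E_i\chi_v\|_2^2\le s. \tag{13}$$

Suppose that $f|_G$ depends on coordinate $i$. Then, for some $a,a'\in G_i$, the function $g=f|_{x_i=a}-f|_{x_i=a'}$ is not identically zero on the remaining grid. It has order at most $s-1$.

Choose an inclusion-maximal $S$ with $g_S\ne0$. Then $|S|\le s-1$ and $\prod_{l\in S}(\mathrm{Id}-E_l)g=g_S$. Hence, for every value of the coordinates outside $S$, the function $g$ is nonzero for some value of those in $S$. So $g\ne0$ with probability at least $k^{-(s-1)}$.

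The event $\{W_i=a,\ W_i^{(i)}=a'\}$ is independent of this and has probability at least $k^{-2}$. The $i$th summand in (13) is therefore at least $k^{-(s+1)}$, and the claim follows. ∎

### A.8 Proof of Lemma 4.3

Put $K=s(4R)^{s+1}$. Choose $R$ distinct nodes in $(0,1)$ and copy them affinely into every dyadic cell. Let $\mathcal Z_j$ be the set of nodes of level $j$, and let $L_a\in V_j$, $a\in\mathcal Z_j$, be the Lagrange basis. Each $L_a$ is supported on one cell, and
$$\sum_aL_a=1,\qquad\sum_a|L_a|\le C.$$
Let $I_j^{(i)}$ denote interpolation at $\mathcal Z_j$ in coordinate $i$, and set $f_j=\prod_iI_j^{(i)}q$. Like $q$, the function $f_j$ has order at most $s$.

*Step 1: Dimension-free interpolation error.* Expanding the product gives
$$f_j(x)-q(x)=\sum_{S\ne\emptyset}\ \prod_{i\in S}\big(I_j^{(i)}-\mathrm{Id}\big)\,q(x).$$
Terms with $|S|>s$ vanish, because $q$ has order at most $s$. Each remaining term is at most $C2^{-j\beta}$ in absolute value: use Assumption 3.2 for one factor and boundedness for the others.

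All terms use only the values of $q$ on the grid whose $i$th factor consists of $x_i$ and the $R$ nodes of its cell. A term vanishes unless $q$, restricted to this grid, depends on every coordinate in $S$. By Lemma 4.2, at most $K^s$ terms are nonzero. Thus
$$\|f_j-q\|_\infty\le C2^{-j\beta}. \tag{14}$$

*Step 2: Increments.* Let $g_0=f_0$ and $g_j=f_j-f_{j-1}$ for $j\ge1$. Then $g_j\in V_j^{\otimes d}$ has order at most $s$, and $\|g_j\|_\infty\le C2^{-j\beta}$.

Moreover, on any grid with at most two points per axis, $g_j$ depends on at most $K$ coordinates. Indeed, its values there are computed from the values of $q$ on a grid with at most $4R$ points per axis. Interpolation weights sum to one, so a coordinate that is irrelevant on the latter grid is irrelevant on the former. Lemma 4.2 gives the claim.

Fix $o\in\mathcal Z_j$. Every $\phi\in V_j$ equals $\phi(o)+\sum_{a\ne o}(\phi(a)-\phi(o))L_a$. Applying this in each coordinate gives
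$$g_j(x)=\sum_{|S|\le s}\ \sum_{a\in(\mathcal Z_j\setminus\{o\})^S}c_{S,a}\prod_{i\in S}L_{a_i}(x_i).$$
Here $c_{S,a}$ is the mixed difference of $g_j$ between $o$ and $a_i$ in the coordinates $i\in S$, with all other coordinates equal to $o$. In particular, $|c_{S,a}|\le C2^{-j\beta}$. Call $(S,a)$ a *pattern* of size $|S|$, and call it *active* if $c_{S,a}\ne0$.

*Step 3: Grouping the active patterns.* Fix $k\in[s]$ and a pattern $(T,a')$ of size less than $k$. Among its active extensions $(S,a)$ of size $k$, choose a maximal family whose sets $S\setminus T$ are pairwise disjoint. Let $H(T,a')$ be the union of these sets.

Some point $x$ agrees with every pattern in the family. On $\prod_i\{o,x_i\}$, the function $g_j$ depends on every coordinate of $H(T,a')$, because the corresponding mixed differences are nonzero. Step 2 gives $|H(T,a')|\le K$. By maximality, every active extension of size $k$ uses a coordinate in $H(T,a')$.

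Start from the empty pattern. For $k-1$ rounds, add a coordinate from the current set $H$, together with one of at most $R2^j$ values. Then choose a last coordinate $i$ from the current $H$. This produces at most $K(KR2^j)^{k-1}$ triples $(T,a',i)$.

Every active pattern $(S,a)$ of size $k$ has $S=T\cup\{i\}$ and $a_T=a'$ for one of these triples. Assign it to one such triple. It follows that $g_j$ is a constant plus, for each $k\in[s]$, at most $C2^{j(k-1)}$ terms of the form
$$\phi(x_i)\prod_{l\in T}L_{a'_l}(x_l),\qquad |T|=k-1,\quad i\notin T,\quad\phi\in V_j,\quad\|\phi\|_\infty\le C2^{-j\beta}. \tag{15}$$

*Step 4: Passing to wavelet lines.* Let $p=(s-1)/(2\beta+s-1)\in(0,1)$. For $f$ in the span of $1$ and the $\psi_\lambda$, define
$$\Phi(f)=\min\Big\{\sum_{F\in\mathcal F}\|v_F\|^p:\ (\langle f,\psi_\lambda\rangle)_{\lambda\in\Lambda}=\sum_Fv_F,\ \operatorname{supp}v_F\subset F\Big\}.$$
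Since $p<1$, the functional $\Phi$ is subadditive.

Let $j\le J$ and $a\in\mathcal Z_j$. The function $L_a$ is orthogonal to all wavelets of level at least $j$. At each level $l<j$, at most $R$ of its coefficients are nonzero, and they are bounded by $C2^{-j}2^{l/2}$. Its coefficients in $V_0$ are bounded by $C2^{-j}$. Hence
$$\sum_\mu|\langle L_a,\psi_\mu\rangle|^p\le C2^{-jp/2}.$$

Consider a term (15). Its coefficients vanish unless $\lambda$ is supported on $T\cup\{i\}$. For fixed $\lambda_T$, the indices with $\lambda_i\ne0$ form a line. The single index with $\lambda_i=0$ is either zero or lies on a line. Each of these two pieces has norm at most $\|\phi\|_2\prod_{l\in T}|\langle L_{a'_l},\psi_{\lambda_l}\rangle|$. Summing $p$th powers over $\lambda_T$ shows that the term has $\Phi\le C2^{-jp(\beta+(k-1)/2)}$. Therefore
$$\Phi(f_J)\le C\sum_{j=0}^J\sum_{k=1}^s2^{j(k-1)(1-p/2)-jp\beta}\le C\sum_{j=0}^J2^{j(s-1)/2}\le Cm^{(s-1)/2}.$$

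Take a minimizing family $(v_F)$ for $f_J$. Let $\gamma=m^{-\beta-(s-1)/2}$, so that $\gamma^{-p}=m^{(s-1)/2}$, and put $\mathcal G=\{F:\|v_F\|>\gamma\}$. Then $|\mathcal G|\le\gamma^{-p}\Phi(f_J)\le Cm^{s-1}$. Since each index lies on at most $s$ lines,
$$\Big\|\sum_{F\notin\mathcal G}v_F\Big\|^2\le s\sum_{F\notin\mathcal G}\|v_F\|^2\le s\gamma^{2-p}\Phi(f_J)\le Cm^{-2\beta}.$$
Let $g$ have the same mean as $f_J$ and the coefficients $\sum_{F\in\mathcal G}v_F$. The last display and (14) finish the proof. ∎

### A.9 Proof of Lemma 4.4

Write $\Gamma^c=\Lambda\setminus\Gamma$. Comparing $\hat\kappa$ with the indicator vector of $\mathcal G$ in (5) gives
$$\|\hat\theta-\tilde\theta\|^2+r\|\hat\kappa\|_1\le\|\hat\theta_{\Gamma^c}\|^2+r|\mathcal G| .$$
Substituting $\hat\theta=\theta+\xi$ and rearranging,
$$\|\tilde\theta-\theta\|^2+r\|\hat\kappa\|_1\le\|\theta_{\Gamma^c}\|^2+r|\mathcal G|+\Big(2\xi_\Gamma^\top(\tilde\theta-\theta)_\Gamma-\|\xi_\Gamma\|^2\Big)+2\xi_{\Gamma^c}^\top\tilde\theta_{\Gamma^c}.$$
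The bracket is at most $\frac12\|\tilde\theta-\theta\|^2+\|\xi_\Gamma\|^2$, and $\|\xi_\Gamma\|^2\le\nu|\mathcal G|$. For the last term, $w_\lambda\le1$ and $w_\lambda\le\sum_{F\ni\lambda}\hat\kappa_F$ give
$$2\xi_{\Gamma^c}^\top\tilde\theta_{\Gamma^c}=\sum_{\lambda\in\Gamma^c}w_\lambda(2\xi_\lambda^2+2\xi_\lambda\theta_\lambda)\le3\sum_\lambda w_\lambda\xi_\lambda^2+\|\theta_{\Gamma^c}\|^2\le3\nu\|\hat\kappa\|_1+\|\theta_{\Gamma^c}\|^2 .$$
Since $r\ge3\nu$, we conclude that $\frac12\|\tilde\theta-\theta\|^2\le2\|\theta_{\Gamma^c}\|^2+\frac43r|\mathcal G|$. ∎

### A.10 Proof of Lemma A.1

We use Talagrand's inequality in the following form [3]. Let $W$ be the supremum of $n^{-1}\sum_k(g(X^k)-\mathbb Eg(X^k))$ over a separable class with $\operatorname{Var}g(X^1)\le v$ and $\|g\|_\infty\le M$. Then, with probability at least $1-e^{-x}$,
$$W\le2\mathbb EW+C\big(\sqrt{vx/n}+Mx/n\big).$$

The norm $\|\xi_F\|$ is such a supremum, over the $L^2$-unit ball of the span of $\{\psi_\lambda:\lambda\in F\}$. Since $q\le B$, we can take $v=B$, and $\mathbb E\|\xi_F\|\le\sqrt{BRm/n}$. Each function in the ball is a product of at most $s$ functions from the unit ball of $V_J$. So we can take $M=Cm^{s/2}$.

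Let $x=2s(m+\log d)$. By (9) and $\beta\ge1$, we have $M^2x\le Cn$. Thus $\|\xi_F\|^2\le Cx/n$ with probability at least $1-e^{-x}$. A union bound over $\mathcal F$ completes the proof. ∎

### A.11 Proof of Lemma A.2

The binary entropy of $1/8$ is less than $0.55$. Hence a Hamming ball of radius $N/8$ in $[D]^N$ has at most $2^{0.55N}D^{N/8}\le D^{3N/4}$ points. A maximal set $\Omega$ with pairwise distances above $N/8$ therefore has at least $D^{N/4}$ points. Each differing entry contributes at least $2\delta^2$ to $\|q_\omega-q_{\omega'}\|_2^2$. This proves part 1.

Next, $\mathrm{KL}(q_\omega\|1)\le\|q_\omega-1\|_2^2=N\delta^2$. Fano's inequality bounds the average error probability from below by
$$1-\frac{nN\delta^2+\log2}{(N/4)\log D}\ge\frac12 .$$
This proves part 2.

For part 3, note that $1/2\le q_\omega\le3/2$. So for distinct $\omega,\omega'\in\Omega$,
$$\mathrm{KL}(q_\omega\|q_{\omega'})\ge\|\sqrt{q_\omega}-\sqrt{q_{\omega'}}\|_2^2\ge N\delta^2/24 .$$
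Apply part 2 to the rule that selects the $q_\omega$ nearest to a given estimator in Hellinger distance. Since KL dominates the squared Hellinger distance, the risk is at least $\frac12\cdot\frac14\cdot N\delta^2/24$.

For scores, let $b_\omega$ be the family of noised scores of $q_\omega$, and use the distance given by
$$\varrho(b,b')^2=\int_0^\infty\mathbb E\|(b-b')(U_t,t)\|^2\,dt .$$
By (3), the noised density of $q_\omega$ lies between $u_t/2$ and $3u_t/2$. Hence $\mathcal L_{q_\omega}(b)\ge\frac12\varrho(b,b_\omega)^2$. Moreover, (2) gives
$$\varrho(b_\omega,b_{\omega'})^2\ge\tfrac23\mathrm{KL}(q_\omega\|q_{\omega'})\ge N\delta^2/36 .$$
The nearest-point rule now yields risk at least $\frac12\cdot\frac12\cdot\frac14\cdot N\delta^2/36=N\delta^2/576$. ∎

### A.12 Proof of Proposition 6.1

Constants may depend on $d$ in this proof. Let $m_1$ be the smallest multiple of $16d$ that is at least $n^{1/(2\beta+d)}$.

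For case 1, use the first construction of Section A.2 with $d$ in place of $s$. Keep only the $N=m_1^d/d$ cells in the slab $\{x_1\le1/d\}$. The bumps have mean zero, so the slab has probability $1/d$ under every $q_\omega$. The score vanishes outside the slab, so its expected number of nonzero entries is at most one.

For case 2, use all $m_1^d$ cells and $\phi_{k,\pm}(x)=\pm c_0m_1^{-1}\Psi(m_1x-k)$, where
$$\Psi(x)=\Big(\tfrac14-\max_i\big|x_i-\tfrac14\big|\Big)_+-\Big(\tfrac14-\max_i\big|x_i-\tfrac34\big|\Big)_+ .$$
The function $\Psi$ is Lipschitz, is supported on the unit cube, and has mean zero. Its gradient is $1$-sparse almost everywhere.

In both cases, $n\delta^2\le c_0^2$ and $N\delta^2\ge c_dm_1^{-2\beta}$. Lemma A.2 gives the claim. ∎

## References

[1] Alpert, B. (1993). A class of bases in $L^2$ for the sparse representation of integral operators. *SIAM J. Math. Anal.* 24.

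[2] Ausset, G., Clémençon, S. and Portier, F. (2020). Nearest neighbour based estimates of gradients: sharp nonasymptotic bounds and applications. arXiv:2006.15043.

[3] Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.* 334.

[4] Brascamp, H. and Lieb, E. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.

[5] Breiman, L. (1995). Better subset regression using the nonnegative garrote. *Technometrics* 37.

[6] Bruckner, A., Petruska, G., Preiss, D. and Thomson, B. (1991). The equation $u_xu_y=0$ factors. *Acta Math. Hungar.* 57.

[7] Dou, Z., Kotekal, S., Xu, Z. and Zhou, H. (2024). From optimal score matching to optimal sampling. arXiv:2409.07032.

[8] Erdős, P. and Rado, R. (1960). Intersection theorems for systems of sets. *J. London Math. Soc.* 35.

[9] Fan, J., Gu, Y. and Li, X. (2025). Optimal estimation of a factorizable density using diffusion models with ReLU neural networks. arXiv:2510.03994.

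[10] Huang, H. (2019). Induced subgraphs of hypercubes and a proof of the sensitivity conjecture. *Ann. of Math.* 190.

[11] Jacob, L., Obozinski, G. and Vert, J.-P. (2009). Group lasso with overlap and graph lasso. *Proc. ICML*.

[12] Kwon, H., Kim, D., Ohn, I. and Chae, M. (2025). Nonparametric estimation of a factorizable density using diffusion models. arXiv:2501.01783.

[13] Liu, H., Lafferty, J. and Wasserman, L. (2007). Sparse nonparametric density estimation in high dimensions using the rodeo. *Proc. AISTATS*.

[14] Miller, H. and Hall, P. (2010). Local polynomial regression and variable selection. arXiv:1006.3342.

[15] Nisan, N. and Szegedy, M. (1994). On the degree of Boolean functions as real polynomials. *Comput. Complexity* 4.

[16] Oko, K., Akiyama, S. and Suzuki, T. (2023). Diffusion models are minimax optimal distribution estimators. *Proc. ICML*.

[17] Song, Y., Durkan, C., Murray, I. and Ermon, S. (2021). Maximum likelihood training of score-based diffusion models. *Proc. NeurIPS*.

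[18] Song, Y., Sohl-Dickstein, J., Kingma, D., Kumar, A., Ermon, S. and Poole, B. (2021). Score-based generative modeling through stochastic differential equations. *Proc. ICLR*.

[19] Taheri, M. and Lederer, J. (2025). Regularization can make diffusion models more efficient. arXiv:2502.09151.

[20] Verdú, S. (2010). Mismatched estimation and relative entropy. *IEEE Trans. Inform. Theory* 56.

[21] Yang, Y. and Tokdar, S. (2015). Minimax-optimal nonparametric regression in high dimensions. *Ann. Statist.* 43.

[22] Yuan, M. and Lin, Y. (2006). Model selection and estimation in regression with grouped variables. *J. R. Stat. Soc. Ser. B* 68.
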